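# Spurious Valleys in ReLU Networks: Random Data, Trapped Neurons, and the Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with one hidden layer can interpolate $n$ generic samples in $\mathbb R^d$ with $O(n/d)$ neurons, and its training loss has no spurious valleys once it has $n$ neurons. Between these widths, valleys are known for specially constructed training sets, which leaves open how much overparameterization typical data require. We determine the threshold for Gaussian inputs whose binary labels are purely random or come from any noisy low-dimensional teacher. If $n$ exceeds $d$ by a polylogarithmic factor and grows at most like $\exp(d^{1/20})$, then with high probability there is a spurious valley at every width up to $(1-\varepsilon)n$. The loss in these valleys is essentially that of the best constant predictor. The proof confines the neurons to small regions that they cannot leave, and uses a convex problem to show that none of them can be switched off.

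## 1 Introduction

Neural networks are trained by local descent on non-convex objectives, and a common explanation for their success is that wide networks have simple landscapes. To assess this explanation one must know how wide is wide enough. The basic test case is the network
$$
x\mapsto a_0+\sum_{l=1}^m a_l\,\sigma(\theta_l\cdot z),\qquad z=(x,1),\quad \sigma(t)=\max\{t,0\}.
$$
Given samples $(x_i,y_i)_{i\le n}$, let $z_i=(x_i,1)$ and $\phi(\theta)=(\sigma(\theta\cdot z_i))_{i\le n}$. Training solves
$$
\min_{a,\theta}\ L\Big(a_0\mathbf 1+\sum_{l=1}^m a_l\phi(\theta_l)\Big),\qquad L(f)=\sum_{i=1}^n\ell(f_i,y_i). \tag{1}
$$
A ***spurious valley*** is a connected component of a sublevel set of (1) on which the infimum of the loss exceeds the global infimum. No non-increasing path leaves it. Three facts frame the problem:

- **Interpolation:** For inputs in general position, $4\lceil n/d\rceil$ neurons fit arbitrary real labels [2], extending a construction of Baum [1].
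- **Wide networks:** For $m\ge n$, the square loss has no spurious valleys, whatever the data [3].
- **Constructed data:** Some training sets with $n\ge m+2d-2$ have suboptimal minima from which no descent path reaches the optimum [4].

The first two widths differ by a factor of order $d$, and the third fact does not say which of them governs sampled data. Venturi, Bandeira and Bruna [3] note that their own negative results are worst-case and raise the question of typical landscapes. There is reason to hope for the smaller width: with about $n/d$ neurons and generic data, most activation patterns contain no bad differentiable local minimum [6].

**Table 1.** Spurious valleys of the square loss in (1).

| Data | Width | Valleys | Reference |
|---|---|---|---|
| Arbitrary | $m\ge n$ | No | [3] |
| Constructed inputs and labels | $m\le n-2d+2$ | Yes | [4] |
| Sampled inputs and labels | $m\le(1-\varepsilon)n$ | Yes | Theorem 2 |

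We show that the larger width is the correct one, including its leading constant. Neither the inputs nor the labels are chosen adversarially. The valleys exist for both the square and the logistic loss, and they have loss of order $n$ at widths where the global infimum is zero.

## 2 Mathematical Background & Prior Work

### 2.1 Landscapes of Shallow Networks

Results that exclude valleys for general data require at least $n$ neurons [3, 7, 8, 9]. At smaller widths, the positive results concern differentiable minima [5], most activation patterns [6], or paths from a random initialization to a region of low loss [3].

Suboptimal local minima exist at arbitrary width for most data sets [10], but they can be flat and need not lie in valleys. The spurious minima in [11, 12] concern population losses. To our knowledge, no earlier result gives valleys at width proportional to $n$ for sampled data in growing dimension. Our minima use the kinks of $\sigma$ to hold neurons in place. The importance of non-differentiable points was recognized in [4, 13].

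### 2.2 Homogeneous Models as Convex Problems

For $\Theta\subset\mathbb R^{d+1}$, call a network ***restricted to $\Theta$*** if $a_l\ge0$ and $\theta_l\in\Theta$ for all $l\ge1$. The outputs of such networks, over all widths, form a convex cone $\mathcal C(\Theta)\subset\mathbb R^n$. We use the following form of the zero-column criterion of Haeffele and Vidal [7, Theorem 1].

**Proposition 1.** *Let $L$ be convex and differentiable. If a minimizer among width-$m$ networks restricted to $\Theta$ has $a_l=0$ for some $l\ge1$, then its output $f$ minimizes $L$ over $\mathcal C(\Theta)$.*

**Proof.** The idle neuron can be placed at any $\theta\in\Theta$ and given a small weight, so $\langle\nabla L(f),\phi(\theta)\rangle\ge0$. Varying $a_0$ and rescaling all output weights give $\langle\nabla L(f),\mathbf 1\rangle=\langle\nabla L(f),f\rangle=0$. Hence $\langle\nabla L(f),f'-f\rangle\ge0$ for all $f'\in\mathcal C(\Theta)$. ∎

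We need the contrapositive. If the convex optimum requires many neurons, then a narrower restricted minimizer has no idle neuron with which to escape.

### 2.3 Probabilistic Tools

We find $\Theta$ by comparing the data with a planted distribution, a standard strategy for random constraint problems [14]. Our planted distribution combines a hidden direction with matched moments, as in [15], and a negatively spiked covariance, whose second moment is studied in [16]. We also use three classical facts. Throughout, $\gamma$ is the standard normal density.

- **Mehler's formula.** For $|q|<1$, a standard normal pair with correlation $q$ has density $\gamma(h)\gamma(h')K_q(h,h')$, where, with $\bar q=\sqrt{1-q^2}$ and orthonormal Hermite polynomials $H_k$,
$$
K_q(h,h')=\frac1{\bar q}\exp\Big(\frac{2qhh'-q^2(h^2+h'^2)}{2\bar q^2}\Big)=\sum_{k\ge0}q^kH_k(h)H_k(h').
$$
- **Gaussian matrices** [17]. For $k\ge k'$, the singular values of a standard Gaussian $k\times k'$ matrix lie in $[\sqrt k-\sqrt{k'}-x,\ \sqrt k+\sqrt{k'}+x]$ except with probability $2e^{-x^2/2}$.
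- **Bennett's inequality** [18]. A sum of independent centered variables, bounded by $K$ and of total variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-\frac{x}{2K}\log(1+Kx/v))$.

## 3 The Training Problem with Random Data

### 3.1 Data Model

Fix an integer $p\ge0$, a noise level $\nu\in(0,\frac12]$, and $\varepsilon\in(0,1)$. The samples are i.i.d., with
$$
x_i=(s_i,g_i)\sim N(0,I_d),\quad s_i\in\mathbb R^p,\quad y_i\in\{\pm1\},\quad \mathbb P(y_i=1\mid x_i)=\pi(s_i),
$$
where $\pi:\mathbb R^p\to[\nu,1-\nu]$ is any measurable function. By rotation invariance, this covers random labels, noisy halfspaces, and noisy teacher classifiers of fixed width. The loss $\ell(f,y)$ is either $\frac12(f-y)^2$ or $\log(1+e^{-yf})$. We let $d\to\infty$ with
$$
d\log^8n\le n\le\exp(d^{1/20}). \tag{2}
$$

Positive constants $c,C$ depend only on $p,\nu,\varepsilon$. All statements are for large $d$, and "w.h.p." means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean norm, $D=d-p$, $\alpha=d/n$, and $\bar s_i=(s_i,1)$.

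Let $a_*$ be the best constant predictor, $L_*=L(a_*\mathbf 1)$, and $r=-\nabla L(a_*\mathbf 1)$. Fix a partition
$$
[n]=B\cup R\cup Q\cup\{n\},\qquad |B|=|R|=\lfloor\varepsilon n/4\rfloor .
$$
The samples in $B$ will hold neurons in place, and those in $R$ will tune each neuron's correlation with $r$. Each neuron will be active on exactly one sample of $Q$, and none will be active on sample $n$.

**Proposition 2.** *W.h.p. the following hold.*

1. *Both labels have frequency at least $\nu/2$ in $[n]$ and in $R$, and all $|s_i|\le\log n$. Consequently $|a_*|\le C$, $\operatorname{sign}r_i=y_i$, and $c\le|r_i|\le2$.*
2. *There are $\kappa_i\in[0,C\alpha]$, $i\in B$, vanishing when $|s_i|>1$, such that*
$$
\sum_{y_i=-1}\kappa_i=d+\frac{2d}{\log n},\quad \sum_{y_i=1}\kappa_i\ge cd,\quad \sum_{y_i=-1}\kappa_i\bar s_i\bar s_i^T\succeq cd\,I,\quad \Big|\sum_i\kappa_ir_i\bar s_i\Big|\le\sqrt d .
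$$

**Proof.** Part 1 follows from the law of large numbers and Gaussian tails. For part 2, let $\beta_i=\mathbf 1[|s_i|\le1]/\mathbb P(y_i\mid s_i)$. These variables are bounded, $\mathbb E\,\beta_iy_i\bar s_i=0$, and for either label $y$,
$$\mathbb E\,\beta_i\mathbf 1[y_i=y]\bar s_i\bar s_i^T=\mathbb E\,\mathbf 1[|s_i|\le1]\bar s_i\bar s_i^T\succ0.$$
Take $\kappa_i=\kappa\beta_i/|r_i|$, with $\kappa$ fixed by the first identity. Chebyshev's inequality gives $\kappa\asymp\alpha$ and the next two bounds. It also bounds the last sum by $C\alpha\sqrt n\log n\le\sqrt d$. ∎

From now on we condition on $(s_i,y_i)_{i\le n}$ satisfying Proposition 2. The $g_i\in\mathbb R^D$ remain independent standard Gaussians.

### 3.2 Traps and Patches

Define $b>0$ by $\gamma(b)=\alpha b$. Then $b\to\infty$ and $e^{b^2/2}\le1/\alpha$. Moreover, $\gamma\asymp\alpha b$ on $[b-\frac1b,b+\frac4b]$, and the Gaussian mass above $b-\frac1b$ is $O(\alpha)$. Put $\delta=n^{-72}$.

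We identify a unit vector $w\in\mathbb R^D$ with $(0,w,0)\in\mathbb R^{d+1}$ and set $\theta_w=(0,w,-b)$, so that $\theta_w\cdot z_i=w\cdot g_i-b$.

**Definition 1.** Let $j\in Q$. For $i\ne j$ write $h_i=w\cdot g_i$, and let $S=\{i\ne j:h_i\in[b-\delta,b]\}$. The unit vector $w$ is a ***$j$-trap*** if:

1. For $i\in B\cup R$, $h_i\in(-\infty,b-\frac1b]\cup[b-\delta,b]\cup[b+\frac1b,b+\frac4b]$. For all other $i\neq j$, $h_i\le b-\frac1b$.
2. The number $u(w)=-r_j^{-1}\sum_{i\ne j}r_i\sigma(h_i-b)$ lies in $[1,3]$.
3. For every $e\in\mathbb R^{d+1}$ with $e\perp w$,
$$
\sum_{i\ne j:\,h_i>b}r_i\,e\cdot z_i+\sum_{i\in S}r_i\,\sigma(e\cdot z_i)\le-d^{2/3}|e| .
$$

The third property says that moving the neuron lowers its correlation with the residual. The second says that this correlation vanishes if sample $j$ has activation $u(w)$. The definition does not involve $g_j$.

**Proposition 3.** *With probability $1-o(1)$, uniformly in $j\in Q$, there is a list of $M=n^{150}$ $j$-traps with pairwise overlaps $|w\cdot w'|\le\log n/\sqrt d$. The list can be drawn using only $(g_i)_{i\ne j}$ and independent randomness.*

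**Proof.** See Appendix A.1. ∎

**Definition 2.** The ***patch*** with center $\theta_w$ is $\{\theta_w+e:e\perp w,\ |e|\le1/n\}$. Its ***rim*** is the part where $|e|=1/n$.

The positive multiples of the non-rim points of a patch form an open cone in $\mathbb R^{d+1}$.

## 4 Theoretical Analysis

We first give deterministic conditions under which a restricted minimizer lies in a valley of (1), and then show that random data satisfy them. Put $\eta=n^{-70}$. The exponents in this paper serve only to separate scales.

### 4.1 Conditions under which Restricted Minima Lie in Valleys

**Definition 3.** A finite union $\Theta$ of patches, a vector $f^\circ\in\mathbb R^n$ with $r^\circ=-\nabla L(f^\circ)$, and a set $J\subset[n-1]$ form a ***certificate*** if:

1. $|f^\circ-a_*\mathbf 1|\le n^{-28}$ and $\langle r^\circ,\mathbf 1\rangle=0$.
2. On each patch, $|\phi|\le n$, $\ \langle r^\circ,\phi(\theta_w)\rangle\ge-4\eta$, and $\langle r^\circ,\phi(\theta_w+e)\rangle\le4\eta-|e|$.
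3. Each patch has an index $j<n$ such that, throughout the patch, $\phi_j\ge\frac14$ and $\phi_i=0$ for all $i\in(J\cup\{n\})\setminus\{j\}$.
4. $f^\circ_j-f^\circ_n\ge\frac12n^{-32}$ for all $j\in J$, and some $\tilde f\in\mathcal C(\Theta)$ built only from centers satisfies $|\tilde f-f^\circ|\le n^{-33}$.

**Theorem 1.** *Given a certificate, for every $1\le m\le|J|$ problem (1) has a spurious valley that contains a local minimum and on which the loss is at least $L_*-1/n$.*

**Proof.** For $f\in\mathbb R^n$ let $x=|f-f^\circ|$ and $\mathcal B(f)=L(f)-L(f^\circ)+\langle r^\circ,f-f^\circ\rangle$. Both losses have second derivative at most one, and bounded below on bounded intervals. Therefore
$$
c\min\{x,x^2\}\le\mathcal B(f)\le x^2,\qquad L(f)-L(f')=\mathcal B(f)-\mathcal B(f')-\langle r^\circ,f-f'\rangle. \tag{3}
$$

*Restricted minimizers are nearly constant.* By condition 3, any restricted network with output $f$ has $a_0=f_n$ and
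$$
\sum_{l\ge1} a_l\le4\sum_{j<n}(f_j-f_n)\le8n\,|f-a_*\mathbf 1|. \tag{4}
$$
Apply (3) with $f'=a_*\mathbf 1$. Conditions 1 and 2 give
$$
L(f)-L_*\ge c\min\{x,x^2\}-n^{-56}-32\eta n(x+1).
$$
Thus $L\ge L_*-1/n$ on $\mathcal C(\Theta)$, and the restricted width-$m$ problem is coercive in the output weights. It has a minimum $F_m\le L_*$. Every minimizer has $x\le Cn^{-28}$ and $\sum_{l\ge1} a_l\le Cn^{-27}$.

*No minimizer has an idle neuron.* Otherwise Proposition 1 gives $L(f)\le L(\tilde f)$. Both networks have total weight at most one by (4), so $\langle r^\circ,f-\tilde f\rangle\le8\eta$. Now (3) gives $cx^2\le n^{-66}+8\eta$, that is, $x\le Cn^{-33}$. By condition 4, $f_j>f_n$ for every $j\in J$. By condition 3, this requires $|J|$ neurons of positive weight, whereas at most $m-1$ are available.

*No minimizer has a neuron on a rim.* Suppose one does, with weight $a>0$, and move that neuron to the center of the patch. The new output $\hat f$ is within $Cn^{-26}$ of $f^\circ$, so $-\nabla L(\hat f)$ is within $Cn^{-26}$ of $r^\circ$. Convexity and condition 2 give the contradiction
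$$
L(f)-L(\hat f)\ge a\,(1/n-8\eta-Cn^{-25})>0 .
$$

*The valley.* Let $\mathcal O$ be the open set of parameters of (1) in which, for all $l\ge1$, $a_l>0$ and $\theta_l$ is a positive multiple of a non-rim point of a patch. By homogeneity, the minimum of the loss on $\mathcal O$ is $F_m$. It is attained, so $\mathcal O$ contains a local minimum of (1).

A boundary point of $\mathcal O$ has the same output as a restricted network with an idle neuron or a neuron on a rim. Such networks form a closed set containing no minimizer. By coercivity, their loss is at least some $F'>F_m$. For any level in $(F_m,F')$, the component of the sublevel set containing our local minimum therefore stays in $\mathcal O$.

Finally, a single unrestricted neuron can be active on just one vertex of the convex hull of the inputs. Fitting that sample lowers the loss to at most $L_*-c$, so the valley is spurious. ∎

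### 4.2 Matching the Traps to a Target

There is a circularity in Definition 3. The target $f^\circ$ must be close to a positive combination of the selected neurons, but these neurons must be almost orthogonal to the residual at $f^\circ$. We break it by revealing the inputs in $Q$ in two stages. The first stage reveals all but a tiny Gaussian component and determines $f^\circ$. The second determines which traps are selected, and barely changes their average feature vector.

**Proposition 4.** *W.h.p. there is a certificate with $|J|\ge(1-\varepsilon)n$.*

**Proof.** See Appendix A.2. ∎

### 4.3 The Width Threshold

Propositions 2 and 4, together with Theorem 1, prove the main result.

**Theorem 2.** *Consider the data model of §3.1 in the regime (2), with the square or logistic loss. W.h.p., simultaneously for all $1\le m\le(1-\varepsilon)n$, problem (1) has a spurious valley that contains a local minimum and on which the loss is at least $L_*-1/n$.*

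Here $L_*\ge cn$, while the global infimum is zero as soon as $m\ge4\lceil n/d\rceil$ [2].

**Corollary 1.** *For the square loss, let $m^*$ be the least integer such that (1) has no spurious valley at any width $m\ge m^*$. Then $m^*/n\to1$ in probability.*

**Proof.** Theorem 2 gives the lower bound for every $\varepsilon$. By [3], a one-hidden-layer network with a continuous activation and $m\ge n$ has a non-increasing path from every point to a global minimizer of the empirical square loss. Apply this to the inputs $z_i$ with $a_0$ held fixed. The minimum is zero, so $m^*\le n$. ∎

## 5 Conclusions

On Gaussian inputs with noisy labels, removing all spurious valleys takes $(1-o(1))n$ neurons, a factor of order $d$ more than interpolation. Guarantees for mildly overparameterized networks must therefore use the initialization or the algorithm, or tolerate small increases in the loss.

The valleys found here are poor but shallow: one can leave them by raising the loss by at most $1/n$. We do not claim that gradient descent from a standard initialization enters them. Noiseless teachers and bounded ratios $n/d$ are not covered.

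## Appendix A: Supplementary Proofs

### A.1 Proof of Proposition 3

Fix $j\in Q$, and let $G$ be the matrix with rows $g_i$, $i\ne j$. We construct a distribution of $G$ under which a given $w$ is a trap. We then show that its average over $w$ is close to the Gaussian distribution.

**Step 1: The planted heights.** Let $U_0,U_1,U_2$ be uniform on $[b-\delta,b]$, $[b+\frac1b,b+\frac2b]$ and $[b+\frac2b,b+\frac4b]$. A *profile* $\mu$ is a nonnegative combination of these with mass $O(\alpha)$. Complete it to
$$
P_\mu=\mu+\gamma\,\mathbf 1_{(-\infty,\,b-1/b]}+c_+\mathbf 1_{[0,1]}+c_-\mathbf 1_{[-1,0]},
$$
where the real numbers $c_\pm$ make the mass one and the mean zero. They are $O(\alpha b)$, so $P_\mu$ is a probability law.

Draw the heights $h_i$ in the following order.

- For $i\in B$, independently, use the profile $\kappa_iU_1$ if $y_i=1$ and $\kappa_i(U_0+\frac12U_2)$ if $y_i=-1$. Call the resulting law $P_i$.
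- For $i\in R$, in turn, let $V$ be the sum of $r_k\sigma(h_k-b)$ over the rows already drawn. Use the profile $\alpha U_1$ if $|V+2r_j|>4/b$ and $r_i(V+2r_j)<0$. Otherwise use the zero profile.
- For all remaining rows, use the zero profile.

Property 1 of a trap holds by construction.

For $i\in B$ we have $\mathbb E\,\sigma(h_i-b)=3\kappa_i/(2b)$. By Proposition 2 and Chebyshev's inequality, $|V|\le\sqrt d\log n/b$ w.h.p. after $B$ is drawn. Each row of $R$ with $h_i>b$ reduces $|V+2r_j|$ by an amount in $[c/b,4/b]$ without changing the sign of $V+2r_j$. Hence at most $C\sqrt d\log n$ such rows occur. There are at least $cn$ rows of the required sign, each succeeding with probability $\alpha$ until the process stops. So w.h.p. it ends with $|V+2r_j|\le4/b$, which gives property 2.

**Step 2: The planted matrix.** Draw independent $t_i$ uniform on $[\frac14,\frac34]$. Set $\xi_i=1$ if $h_i>b$, $\xi_i=t_i$ if $i\in S$, and $\xi_i=0$ otherwise. Then $\mathbb E\xi_i=\kappa_i$ for $i\in B$. Define
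$$
\chi_i=r_i(\xi_i-\kappa_i)\ \ (i\in B),\qquad\chi_i=0\ \ (i\notin B),\qquad\hat\chi=\chi/|\chi| .
$$
With $\tau=1/n$ and an independent standard Gaussian matrix $G^0$, the planted matrix is
$$
G=hw^T+\big(I-(1-\tau)\hat\chi\hat\chi^T\big)G^0(I-ww^T). \tag{5}
$$
Let $\mathcal E$ be the event that
$$d+d/\log n\le|S|\le\bar k:=d+3d/\log n$$
and that the number of $i\in B$ with $h_i>b$ is within a factor two of its mean, which is of order $d$. This event holds w.h.p. and depends only on the heights in $B$. On $\mathcal E$ we have $|\chi|^2\asymp d$ and $|\hat\chi_S|^2\le1-c$.

**Step 3: The planted direction is a trap.** It remains to check property 3. Since $\sigma(x)\ge t_ix+|x|/4$ and $r_i\le-c$ on $S$, its left side is at most
$$
e\cdot\sum_ir_i\xi_iz_i-c\sum_{i\in S}|e\cdot z_i| . \tag{6}
$$
Write $e=(e_0,e_1)$, where $e_0$ acts on $\bar s_i$ and $e_1\perp w$ acts on $g_i$.

Proposition 2, Chebyshev's inequality and Step 1 give $|\sum_i r_i\xi_i\bar s_i|\le C\sqrt d\log^2n$ w.h.p. Also $(r_i\xi_i)_i=\chi+\chi^0$ with $|\chi^0|^2\le C(\alpha d+\sqrt d\log n)$. Given $(h,t)$, the projection of $\sum_ir_i\xi_ig_i$ onto $w^\perp$ is a centered isotropic Gaussian with coordinate deviation at most $\tau|\chi|+|\chi^0|$. By (2), the first term of (6) is therefore w.h.p. at most $Cd|e|/\log^4n$.

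For the second term, condition on $(h,t)$ in $\mathcal E$ and write $(e\cdot z_i)_{i\in S}=Ye_0+\Gamma e_1$, where $Y$ has rows $\bar s_i$. In an orthonormal basis of $w^\perp$, the matrix $\Gamma$ has $D-1$ independent centered Gaussian columns with a common covariance between $cI$ and $I$.

Delete any $k_0=\lfloor d/\log^4n\rfloor$ rows, whiten the remaining ones, and project away from the whitened columns of $Y$. This turns $\Gamma$ into a standard Gaussian matrix with at least $|S|-k_0-p-1$ rows. Its least singular value is at least $c\sqrt d/\log n$, except with probability $2e^{-cd/\log^2n}$. There are at most $e^{Cd/\log^3n}$ choices of deleted rows, so w.h.p. the bound holds for all of them.

Removing the $k_0$ entries of largest magnitude from a vector $v$ leaves Euclidean norm at most $\|v\|_1/\sqrt{k_0}$. Consequently
$$
\|Ye_0+\Gamma e_1\|_1\ge cd\,|e_1|/\log^3n .
$$
Moreover, the rows of $Y$ are bounded, and w.h.p. $Y^TY\succeq cdI$ and $\|\Gamma\|\le C\sqrt d$. So the same norm is at least $cd|e_0|-Cd|e_1|$. Together these bounds give $cd|e|/\log^3n$. Thus (6) is at most $-d^{2/3}|e|$, and $w$ is w.h.p. a $j$-trap under (5).

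**Step 4: The second moment.** Let $\Lambda_w(G)$ be the density of the law (5), restricted to $\mathcal E$, with respect to the standard Gaussian law. Put $\psi(x)=\tau^{-1}\exp(-(\tau^{-2}-1)x^2/2)$. Then $\Lambda_w$ is the product of $\mathbf 1_{\mathcal E}$, the density ratio of the heights $h=Gw$, and $\mathbb E_t\prod_v\psi(\langle\hat\chi,Gv\rangle)$, where $v$ runs over any orthonormal basis of $w^\perp$.

Let $q=w\cdot w'\in(-1,1)$. Choose the two bases to share $D-2$ vectors, the remaining ones being $(w'-qw)/\bar q$ and $(w-qw')/\bar q$. With $\rho=\langle\hat\chi,\hat\chi'\rangle$, each shared vector contributes the Gaussian integral $(1-(1-\tau^2)^2\rho^2)^{-1/2}$. Hence
$$
\mathbb E\,\Lambda_w\Lambda_{w'}\le\tilde{\mathbb E}\Big[\mathbf 1_{\mathcal E\cap\mathcal E'}\,\Phi\,\Psi\prod_{i\ne j}K_q(h_i,h_i')\Big], \tag{7}
$$
where $\tilde{\mathbb E}$ is over two independent planted copies of $(h,t)$, and
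$$
\Phi=(1-\rho^2)^{-(D-2)/2},\qquad\Psi=\psi\Big(\frac{\langle\hat\chi,h'-qh\rangle}{\bar q}\Big)\,\psi\Big(\frac{\langle\hat\chi',h-qh'\rangle}{\bar q}\Big)\le n^2 .
$$
Write $[P,P']_q=\iint K_q\,dP\,dP'$. The factors before the product in (7) involve only rows in $B$. The other rows can be integrated out in reverse order. Each contributes at most the largest $[P_\mu,P_{\mu'}]_q$ with $\mu,\mu'\in\{0,\alpha U_1\}$.

We will also need that, for fixed heights in $\mathcal E\cap\mathcal E'$,
$$
\mathbb E_{t,t'}\Phi\le C^d . \tag{8}
$$
To see this, fix $t'$ and let $k=|S|\ge d$. The vector $\chi_S$ has density at most $C^k$ and norm at most $C\sqrt d$. If $1-\rho^2\le x^2$, it lies within $Cx\sqrt d$ of a fixed line. The resulting cylinder has volume at most $C^dx^{k-1}$. So this event has probability at most $C^dx^{k-1}$, and (8) follows because $k-1\ge D-1$.

We now integrate (7) over independent uniform $w,w'$. The overlap $q$ has density at most $\sqrt D\,\bar q^{\,D-3}$.

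**Step 5: Large overlaps.** For any of our height laws, let $P^{\rm reg}$ be the law with its $U_0$ component removed. Its density with respect to $\gamma$ is bounded by $C$ and has squared $L^2(\gamma)$ norm at most $1+C\alpha$. By Cauchy–Schwarz, the bracket of any two such measures is at most $1+C\alpha$. Also $[P^{\rm reg},U_0]_q\le C$. Since $K_q(h,\cdot)\gamma$ is the $N(qh,\bar q^2)$ density,
$$
[U_0,U_0]_q\le\frac{C}{\alpha b\max\{\bar q,\delta\}} .
$$

Let $\lambda^2=\min\{1,b\max\{\bar q,\delta\}\}$, and multiply each $U_0$ component by $\lambda$. On $\mathcal E\cap\mathcal E'$ this loses at most a factor $\lambda^{-2\bar k}$. After the change, every row contributes at most $1+C\alpha$. With (8) and $n\alpha=d$, the right side of (7) is thus at most $C^d\lambda^{-2\bar k}$.

Now $\lambda^2\ge\delta=n^{-72}$ and $\bar k-(D-3)\le Cd/\log n$, so
$$
\sqrt D\,\bar q^{\,D-3}\,\mathbb E\,\Lambda_w\Lambda_{w'}\le\big(C\max\{\bar q,1/b\}\big)^{D-3}.
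$$
Since $b\to\infty$, there is a constant $q_*<1$ for which the overlaps $|q|>q_*$ contribute at most $e^{-cd}$.

**Step 6: Moderate overlaps.** Fix $q_0\in(0,1)$ and let $|q|\le q_0$. We will use $q_0=q_*$ and $q_0=\frac13$. Put $W(h)=K_{q_0}(h,h)^{1/2}$, which is a constant multiple of $e^{\vartheta h^2/2}$ with $\vartheta=q_0/(1+q_0)<\frac12$. Mehler's formula and Cauchy–Schwarz give
$$
\Big|K_q(h,h')-\sum_{k<k_1}q^kH_k(h)H_k(h')\Big|\le(|q|/q_0)^{k_1}W(h)W(h'),\qquad k_1=0,1,2. \tag{9}
$$
The integral of $W$ against each of $|P_\mu-\gamma|$, $\mu$ and $\alpha P_\mu$ is at most $C\alpha^{1-\vartheta}$. Set $\zeta=\alpha^{1-2\vartheta}=o(1)$. Because $P_\mu-\gamma$ has zero mass and zero mean, (9) with $k_1=2$ yields
$$
\big|[P_\mu,P_{\mu'}]_q-1\big|\le C\alpha\zeta q^2 .
$$
Let $\mathbb E_q$ denote expectation when the pairs $(h_i,h_i')$, $i\in B$, are independent with laws proportional to $K_q\,P_i\otimes P_i$, and $t,t'$ are as before. Then
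$$
\mathbb E\,\Lambda_w\Lambda_{w'}\le e^{C\zeta dq^2}\,\mathbb E_q[\mathbf 1_{\mathcal E\cap\mathcal E'}\Phi\Psi]. \tag{10}
$$

Let $T=\langle\chi,\chi'\rangle$, a sum of independent bounded terms. Let $N$ count the $i\in B$ with $h_i,h'_i\ge b-\delta$. Apply (9) with $k_1=1$, using $\mathbb E\xi_i=\kappa_i$, and then with $k_1=0$. This gives
$$
|\mathbb E_qT|\le C\zeta d|q|,\qquad\operatorname{Var}_qT\le C\zeta d,\qquad\mathbb E_qN\le C\zeta d . \tag{11}
$$
As $N$ is a sum of independent indicators, $\mathbb P_q(N\ge x)\le(C\zeta d/x)^x$.

On $\mathcal E\cap\mathcal E'$ we have $|T|\le4N+C\alpha d$, so $|\rho|>\frac12$ forces $N\ge cd$. The latter event depends only on the heights. By (8), the case $|\rho|>\frac12$ contributes at most $n^2C^d(C\zeta)^{cd}=o(1)$ to the expectation in (10).

If $|\rho|\le\frac12$, then with $\bar T=T-\mathbb E_qT$,
$$
\Phi\le e^{d\rho^2}\le e^{C\zeta^2dq^2}e^{C\bar T^2/d}. \tag{12}
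$$
On $\mathcal E\cap\mathcal E'$ we have $|\bar T|\le Cd$. For $x\le Cd$, Bennett's inequality and concavity of the logarithm give
$$\mathbb P_q(|\bar T|\ge x)\le2\exp\big(-c\log(1/\zeta)\,x^2/d\big).$$
Therefore, for every fixed $C'$,
$$
\mathbb E_q\big[\mathbf 1_{\mathcal E\cap\mathcal E'}e^{C'\bar T^2/d}\big]\le1+o(1). \tag{13}
$$
Taking $q_0=q_*$, we obtain $\mathbb E\Lambda_w\Lambda_{w'}\le2n^2e^{o(1)dq^2}$. Together with Step 5, and writing $q_1=\log n/\sqrt d$, this gives
$$
\mathbb E\iint_{|w\cdot w'|>q_1}\Lambda_w\Lambda_{w'}\,dw\,dw'\le e^{-c\log^2n}. \tag{14}
$$

**Step 7: Small overlaps.** Let $|q|\le q_1$ and take $q_0=\frac13$, so that $\zeta=\sqrt\alpha\le\log^{-4}n$. By (11), Bennett's inequality and the tail bound for $N$, the event
$$
|\bar T|>\sqrt d/\log n\quad\text{or}\quad N>d/\log n
$$
has probability at most $e^{-c\log^2n}$. Its contribution is negligible by (12), (13), Cauchy–Schwarz and $\Psi\le n^2$. Outside it, $e^{C\bar T^2/d}=1+o(1)$. It remains to show
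$$
\mathbb E_q\big[\mathbf 1_{\mathcal E\cap\mathcal E'}\mathbf 1[N\le d/\log n]\,\Psi\big]\le1+o(1). \tag{15}
$$

Let $A=\{i\in B:h_i\ge b-\delta>h_i'\}$, and define $A'$ symmetrically. Condition on $A$, $A'$, $t$, $t'$, and all heights except $(h'_i)_{i\in A}$ and $(h_i)_{i\in A'}$. This fixes $\chi$, $\chi'$ and the indicators in (15). When these indicators equal one, we have $|A|\ge d/2$, $|\hat\chi_A|^2=1-o(1)$, and $|\hat\chi_i|\asymp d^{-1/2}$ on $A$. The same holds for $A'$ and $\hat\chi'$.

The variables $Y_i=(h_i'-qh_i)/\bar q$ for $i\in A$, and $Y_i=(h_i-qh_i')/\bar q$ for $i\in A'$, are conditionally independent. Each has density $(1+o(1))\gamma$, truncated above at a level tending to infinity. Let $\varphi_i$ be its characteristic function and $\tilde Y_i$ an independent copy. Comparing $1-|\varphi_i(v)|^2=\mathbb E[1-\cos v(Y_i-\tilde Y_i)]$ with its Gaussian value gives, uniformly,
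$$
|\varphi_i(v)|^2\le e^{-v^2}+o(1)\min\{1,v^2\}. \tag{16}
$$
Fourier inversion of $\psi$ bounds the conditional mean of $\Psi$ by
$$
\frac{1}{2\pi(1-\tau^2)}\iint\prod_{i\in A}|\varphi_i(v\hat\chi_i-qv'\hat\chi_i')|\prod_{i\in A'}|\varphi_i(v'\hat\chi'_i-qv\hat\chi_i)|\;e^{-\tau^2(v^2+v'^2)/2}\,dv\,dv' .
$$
Where $v^2+v'^2\le cd$, all arguments lie in $[-1,1]$ and their squares sum to at least $(1-o(1))(v^2+v'^2)$. By (16), the product is at most $e^{-(1-o(1))(v^2+v'^2)/2}$, so this region contributes at most $1+o(1)$.

Elsewhere, suppose by symmetry that $|v|\ge|v'|$. All arguments indexed by $A$ are then bounded away from zero, so the product is at most $e^{-cd}$. This region contributes at most $Cn^2e^{-cd}$. This proves (15), and hence
$$
\mathbb E\,\Lambda_w\Lambda_{w'}\le(1+o(1))\,e^{o(1)dq^2}\qquad(|q|\le q_1). \tag{17}
$$

**Step 8: Extracting the list.** Let $Z=\int\Lambda_w\,dw$. We have $\mathbb EZ=1-o(1)$, and (14) and (17) give $\mathbb EZ^2\le1+o(1)$. So $Z\to1$ in probability.

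By Step 3, the directions that are not $j$-traps contribute $o(1)$ to $\mathbb EZ$. Thus w.h.p. the measure $\Lambda_w\,dw$ gives mass at least $\frac12$ to the $j$-traps. Restrict it to them and normalize. By (14) and Markov's inequality, w.h.p. two independent draws from this measure have overlap exceeding $q_1$ in absolute value with probability at most $e^{-c\log^2n}$. A union bound over pairs shows that $M=n^{150}$ independent draws form the required list w.h.p. ∎

### A.2 Proof of Proposition 4

For $j\in Q$ write
$$g_j=\sqrt{1-n^{-10}}\,g_j'+n^{-5}g_j''$$
with independent standard Gaussians $g_j',g_j''$, and set $g_i'=g_i$ for $i\notin Q$. Apply Proposition 3 to the primed data to obtain lists $\mathcal W_j$, taken to be empty in case of failure. The list $\mathcal W_j$ is independent of $(g_j',g_j'')$.

For $w\in\mathcal W_j$ define $v_w\in[0,3]^n$ by $(v_w)_j=u(w)$ and $(v_w)_i=\sigma(w\cdot g_i'-b)$ for $i\ne j$. Then $\langle r,v_w\rangle=0$, and $v_w$ vanishes on $(Q\cup\{n\})\setminus\{j\}$.

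**Step 1: The target.** Let $\omega(x)=(2\eta)^{-1}\mathbf 1[|x|\le\eta]$ and
$$
X_w=\omega\big(w\cdot g_j'-b-u(w)\big),\qquad\mu_j=\frac1M\sum_{w\in\mathcal W_j}X_wv_w .
$$
Condition on a nonempty list $\mathcal W_j$ and the other primed rows. Then $n^{-2}\le\gamma(b+4)\le\mathbb EX_w\le\gamma(b)=o(1)$. For distinct members, $\mathbb EX_wX_{w'}=(1+o(1))\mathbb EX_w\mathbb EX_{w'}$, because $K_q\to1$ uniformly on $[b,b+4]^2$ for $|q|\le q_1$. Diagonal terms add at most $1/(M\eta^2)=n^{-10}$ to the second moment of $M^{-1}\sum_wX_w$.

Since $u(w)\ge1$, Chebyshev's inequality gives $(\mu_j)_j\ge\frac12n^{-2}$ w.h.p. Let $J$ be the set of $j\in Q$ for which this holds. By Markov's inequality, w.h.p.
$$
|J|\ge(1-\varepsilon)n,\qquad \sum_{j\in Q}\frac1M\sum_{w\in\mathcal W_j}X_w\le n. \tag{18}
$$
Put $F=n^{-30}\sum_j\mu_j$ if the second bound holds, and $F=0$ otherwise. Then $|F|\le3n^{-28.5}$. Set $f^\circ=a^\circ\mathbf 1+F$, where $a^\circ$ minimizes $a\mapsto L(a\mathbf 1+F)$.

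This function has derivative $O(\sqrt n|F|)$ at $a_*$ and second derivative at least $cn$ nearby. Hence $|f^\circ-a_*\mathbf 1|\le n^{-28}$, and so $|r^\circ-r|\le n^{-28}$. This gives condition 1 of Definition 3 and, on (18), the first part of condition 4.

**Step 2: The selection.** For $w\in\mathcal W_j$, the shift $\Delta_w=-\langle r^\circ,v_w\rangle/r^\circ_j$ is determined by the primed data and the lists, and $|\Delta_w|\le n^{-27}$. Define
$$
\hat X_w=\omega\big(w\cdot g_j-b-u(w)\big),\qquad\tilde X_w=\omega\big(w\cdot g_j-b-u(w)-\Delta_w\big),
$$
and form $\hat\mu_j$ and $\tilde\mu_j$ from these as $\mu_j$ was formed from $X_w$. We claim
$$
\mathbb E|\tilde\mu_j-\mu_j|^2\le Cn^{-9}. \tag{19}
$$

Take distinct $w,w'\in\mathcal W_j$, with overlap $|q|\le\frac12$. Given the list and the other primed rows, $\mathbb E(\hat X_w-X_w)(\hat X_{w'}-X_{w'})$ is twice the average, over a square, of the difference of two bivariate normal densities. Their correlations are $q$ and $q\sqrt{1-n^{-10}}$, so it is $O(n^{-10})$.

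Given all primed data and all lists, the pair $(w\cdot g_j,w'\cdot g_j)$ has a Gaussian density with Lipschitz constant at most $Cn^{15}$. Therefore
$$\big|\mathbb E(\tilde X_w-\hat X_w)(\tilde X_{w'}-\hat X_{w'})\big|\le Cn^{15}n^{-27}.$$
Expand $|\hat\mu_j-\mu_j|^2$ and $|\tilde\mu_j-\hat\mu_j|^2$ as sums over pairs. We have $|\langle v_w,v_{w'}\rangle|\le9n$, and diagonal pairs contribute at most $9n/(M\eta^2)$. This proves (19). By Markov's inequality, w.h.p.
$$
\sum_j|\tilde\mu_j-\mu_j|\le\tfrac12n^{-3}. \tag{20}
$$

**Step 3: Verification.** Let $\Theta$ be the union of the patches centered at those $\theta_w$ with $\tilde X_w>0$. W.h.p. all $z_i,g_i',g_i''$ have norm at most $2\sqrt d$. Then passing from primed to actual data, and moving within a patch, change each preactivation by $o(1/b)$.

For a selected $w\in\mathcal W_j$, property 1 of a trap shows that the samples in $(Q\cup\{n\})\setminus\{j\}$ are inactive throughout the patch. Sample $j$ has activation at least $1-o(1)$. This is condition 3.

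At the center, $\phi(\theta_w)$ differs from $v_w$ only in coordinate $j$, by $w\cdot g_j-b-u(w)$, which is at most $2n^{-27}$ in absolute value. By the choice of $\Delta_w$,
$$
|\langle r^\circ,\phi(\theta_w)\rangle|=|r_j^\circ|\,\big|w\cdot g_j-b-u(w)-\Delta_w\big|\le3\eta .
$$
Only samples in $S$ can change activation status within the patch. Property 3 of a trap therefore gives
$$
\langle r,\phi(\theta_w+e)-\phi(\theta_w)\rangle\le-d^{2/3}|e|+4\sqrt d\,|e|+2n\delta ,
$$
where the middle term comes from sample $j$. Replacing $r$ by $r^\circ$ adds at most $|e|$. Since $2n\delta\le\eta$ and $|\phi|\le2(b+2)\sqrt{nd}\le n$, condition 2 follows.

Finally, let
$$
\tilde f=a^\circ\mathbf 1+n^{-30}\sum_{j\in Q}\frac1M\sum_{w\in\mathcal W_j}\tilde X_w\,\phi(\theta_w)\in\mathcal C(\Theta).
$$
By (18) and (20), $\sum_jM^{-1}\sum_w\tilde X_w\le\sum_j(\tilde\mu_j)_j\le4n$. Hence
$$|\tilde f-f^\circ|\le n^{-30}\big(\tfrac12n^{-3}+8n^{-26}\big)\le n^{-33},$$
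which completes condition 4. ∎
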